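\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{prob}[thm]{Problem}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bC}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\e}{\mathbf e}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Forgetting of the Initial State under Stochastic Quantization:
A Cyclotomic Criterion for Single-Output Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
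We ask whether a linear feedback loop closed through a static stochastic
quantizer forgets its initial state. The unquantized loop is Schur
stable, the plant may be unstable, and the quantizer is the only source
of noise. With one measured output, the loop forgets if and only if no
cyclotomic polynomial divides its open-loop characteristic polynomial.
Here the initial laws have finite variance and densities along the
non-decaying open-loop modes, and convergence is in time average.
Averaging is unnecessary if no open-loop eigenvalue has modulus one. The
criterion fails with two outputs, although almost every loop with any
number of outputs forgets. A single-output loop with a stable plant and a
stable controller forgets every initial state exponentially fast, so the
symbols sent after time $k$ are $(0,\delta_k)$ differentially private
with exponentially small $\delta_k$. For the loops that pass our
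criteria, we also give an exact formula for the mean tracking cost under
a constant reference. It shows that for the zero reference the
white-noise model of quantization is a sharp upper bound.
\end{abstract}

\section{Introduction}
A stochastic quantizer rounds a measurement up or down at random, without
bias. Liu, Kawano and Cao \cite{LKC} showed that such a quantizer can
protect the initial state of a plant in networked tracking control. Their
study draws on three related ideas. Random rounding breaks the periodic
motions caused by deterministic rounding. Private information resides in
the transient, so the steady state may be disclosed. Control performance
is a steady-state cost, for which they derive an upper bound.

These ideas raise a question that is not posed in \cite{LKC}: does the
quantized loop have a steady state that is independent of where it
started? The quantizer chooses between just two values, and it makes no
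random choice at all when its input lies on the grid. So little noise
need not prevent the loop from storing a piece of its initial state
forever. We determine exactly when this happens in single-output loops.

\subsubsection*{Literature review}
Deterministic quantized feedback can produce complicated recurrent
motion \cite{FZ}. Stochastic stability of feedback quantization has been
studied for schemes driven by a random source \cite{Kieffer,Yuksel}. The
closest ergodic theorem that we know for unbiased random rounding is
\cite[Theorem 3.2.1]{WZ}. It concerns integer-valued ARMA models and
obtains irreducibility from additive noise that charges every integer.
For filters without such noise, the suppression of zero-input limit
cycles by dither was investigated for second-order sections in
\cite{Liu82}.

The loop is also an iterated function system with place-dependent
probabilities. The uniqueness theorem of \cite{BDEG} needs contraction on
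average and probabilities bounded away from zero. Here the maps may
expand and the probabilities vanish. That zeros of the weights can create
extra invariant sets is known from \cite{CR}.

The cost of quantization is usually estimated by a white-noise model,
which can be justified under conditions on the input or the dither
\cite{WK,GS}, or under non-resonance conditions \cite{Vlad}. For random
rounding with step $d$ inside a loop, both \cite{LKC} and \cite{WZ} bound
the rounding variance by its worst-case value $d^2/4$.

\subsubsection*{Contribution}
Assuming that the unquantized closed loop is Schur stable, we prove the
following. Forgetting is meant in time average, for initial laws with
finite variance and densities along the non-decaying open-loop modes.
\begin{enumerate}
\item A single-output loop forgets if and only if its open-loop
characteristic polynomial has no cyclotomic factor. This holds for every
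order, all real coefficients, and every reference.
\item The criterion is false for two outputs. For several outputs, we
give an exact criterion under either of two additional hypotheses. It
implies that almost every loop forgets.
\item A single-output loop with a stable plant and a stable controller is
exponentially contracting in the Wasserstein distance. An eavesdropper
who starts listening to the sensor link at time $k$ learns exponentially
little.
\item For loops that pass the criteria in 1) or 2), we express the mean
cost under a constant reference through an auxiliary Markov chain. For
the zero reference, the mean rounding variance is at most $d^2/6$, and no
other reference has a lower cost.
\end{enumerate}

The auxiliary chain comes from the classical Fourier expansion of a
quantizer \cite{WK,GS}, which we read as a duality of Markov chains in
the sense of \cite{Liggett}. To classify its invariant laws, we borrow
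Furstenberg's use of charged subspaces of least dimension
\cite{Furstenberg} and Tits' use of an absolute value in which an
eigenvalue expands \cite{Tits}. The criterion in 1) resembles Halmos'
criterion for ergodicity of toral automorphisms \cite{Halmos}.

\subsubsection*{Organization}
Section~\ref{sec:pre} sets up the problem and exhibits a loop that never
forgets. The criteria are stated in Section~\ref{sec:crit}.
Sections~\ref{sec:priv} and~\ref{sec:cost} treat privacy and control
performance. Examples and conclusions follow in Sections~\ref{sec:ex}
and~\ref{sec:con}, and the appendices contain the proofs.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and its induced norm,
$|\cdot|_1$ for the $1$-norm, and $\e(t):=\exp(2\pi\mathrm it)$. For a
law $\nu$, put $\hat\nu(\theta):=\int\e(\theta^\top s)\,\nu(ds)$. The
Wasserstein distance $\cW(Z,Z')$ is the supremum of
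$|\bE f(Z)-\bE f(Z')|$ over $1$-Lipschitz functions $f$. A sequence $a_k$
tends to zero \emph{on average} if $K^{-1}\sum_{k<K}|a_k|\to0$. A
cyclotomic polynomial is the minimal polynomial over $\mathbb Q$ of a
root of unity. The letter $c$ denotes constants that may change from line
to line.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}
We adopt the architecture of \cite{LKC}. The plant and the exo-system are
\begin{align*}
x(k+1)&=Ax(k)+Bu(k), & y(k)&=Cx(k)\in\bR^p,\\
x_r(k+1)&=A_rx_r(k),
\end{align*}
and the tracking error is $e_y:=H_px-H_rx_r$. With $A_c:=A+LC+BK_x$, the
fusion center runs
\begin{align*}
\hat x(k+1)&=A_c\hat x(k)+BK_rx_r(k)-Lv(k),\\
u(k)&=K_x\hat x(k)+K_rx_r(k).
\end{align*}
It receives $v=d\,\cQ(y/d)$, where $d>0$ and
$\cQ(y):=\lfloor y+\upsilon\rfloor$ componentwise. At each use,
$\upsilon$ is drawn uniformly from $[0,1)^p$, independently of everything
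else. This is the static stochastic quantizer of \cite{LKC}.

\begin{asm}\label{asm}
The matrices $A+BK_x$ and $A+LC$ are Schur stable, and $K_r=U-K_xX$,
where $XA_r=AX+BU$ and $H_pX=H_r$.
\end{asm}

Define $s:=d^{-1}(x-Xx_r,\ \hat x-Xx_r)\in\bR^n$, $r:=d^{-1}CXx_r$, and
\[
F:=\begin{bmatrix}A&BK_x\\0&A_c\end{bmatrix},\quad
G:=\begin{bmatrix}0\\-L\end{bmatrix},\quad
H:=\begin{bmatrix}C&0\end{bmatrix}.
\]
Substitution gives
\begin{align}
s(k+1)&=Fs(k)+G\big(\cQ(Hs(k)+r(k))-r(k)\big)\nonumber\\
&=Ms(k)+Gw(k),\label{eq:loop}
\end{align}
where $M:=F+GH$ and $w:=\cQ(Hs+r)-(Hs+r)$. We call $F$ the open-loop
matrix. The closed-loop matrix $M$ is Schur stable by
Assumption~\ref{asm}.

From now on, a \emph{loop} is any system \eqref{eq:loop} with real
$F,G,H$ and Schur stable $M$. A \emph{reference} is any deterministic
sequence $r(k)\in\bR^p$. Statements that mention $x_0$, $d$ or $e_y$
refer to the tracking architecture above.

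Let $\Pi_s$ and $\Pi_u$ be the spectral projections of $F$ for the
eigenvalues with $|\lambda|<1$ and $|\lambda|\ge1$, respectively.

\begin{defn}
An initial law is \emph{diffuse} if it has finite variance and,
conditionally on $\Pi_ss(0)$, the vector $\Pi_us(0)$ has a density on the
range of $\Pi_u$. A loop \emph{forgets} under a reference $r$ if
$\cW(s(k),s'(k))\to0$ on average for any two solutions of \eqref{eq:loop}
with diffuse initial laws.
\end{defn}

If $F$ is Schur stable, every deterministic initial state is diffuse. If
only $A_c$ is Schur stable, it suffices that $\hat x(0)$ is fixed and that
$x_0:=x(0)$ has a density and finite variance. Some restriction on the
initial law is unavoidable; see Remark~\ref{rem:diffuse}.

\begin{prob}
Decide which loops forget, and find their steady-state tracking cost.
\end{prob}

\subsection{A Motivating Example of Permanent Memory}
Stability of the plant, the controller and the closed loop is not enough
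for forgetting.

\begin{ex}\label{ex:two}
Let $A=0$, $B=C=I_2$, $x_r=0$, and
\[
K_x=-L=\begin{bmatrix}3/2&-2\\5/8&-1/2\end{bmatrix},\quad\text{so}\quad
K_x^2=\begin{bmatrix}1&-2\\5/8&-1\end{bmatrix}.
\]
The eigenvalues of $K_x$ are $(1\pm\mathrm i)/2$, so
Assumption~\ref{asm} holds. Moreover, $A_c=0$ and $F$ is nilpotent. Since
$y(k+2)=K_x^2v(k)$, the first output lies on the grid from time $2$ on,
and
\[
v_1(k+2)=v_1(k)-2v_2(k).
\]
The parity of $v_1(0)/d$ is therefore transmitted again at every even
time. For $0<\zeta\le d$, it is odd with probability $0$ if $x_0=0$ and
with probability $\zeta/d$ if $x_0=(\zeta,0)$. Listening late does not
reduce this leak.
\end{ex}

\section{Criteria for Forgetting}\label{sec:crit}

\subsection{Single-Output Loops}
One source of permanent memory is visible in the open loop.

\begin{defn}
A \emph{lattice mode} is a vector $\theta\in\bR^n\setminus\{0\}$ such that
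the sequence $\theta^\top F^k$, $k\ge0$, is periodic and all entries of
$\theta^\top F^kG$ are integers for every $k\ge0$.
\end{defn}

For a lattice mode, the first line of \eqref{eq:loop} yields
\begin{equation}\label{eq:cons}
\theta^\top s(k)\equiv\theta^\top F^ks(0)
-\sum_{j<k}\theta^\top F^{k-1-j}Gr(j)\pmod 1,
\end{equation}
whatever the quantizer does. Our main theorem says that a single-output
loop has no other way to remember.

\begin{thm}\label{thm:siso}
For a loop with $p=1$, the following are equivalent:
\begin{enumerate}
\item it forgets under every reference;
\item it forgets under some reference;
\item it has no lattice mode;
\item no cyclotomic polynomial divides $\det(zI-F)$.
\end{enumerate}
If they hold and $F$ has no eigenvalue of modulus one, then
$\cW(s(k),s'(k))\to0$ without averaging, for all diffuse initial laws.
\end{thm}
\begin{proof}
See Appendix~\ref{app:siso}.
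\end{proof}

In the tracking architecture, $\det(zI-F)=\det(zI-A)\det(zI-A_c)$. The
test does not involve the step $d$. Poles outside the unit disc are
harmless. So is a pole at a root of unity, unless all its algebraic
conjugates are poles as well.

\subsection{Multi-Output Loops}
Example~\ref{ex:two} has no lattice mode, so Theorem~\ref{thm:siso} fails
for $p=2$. The next result excludes such behavior in two situations.

\begin{thm}\label{thm:mimo}
Let $p\ge1$, and assume one of the following:
\begin{enumerate}
\item[(a)] for each $i\le p$, there is a complex eigenvector $\xi$ of
$F$, with eigenvalue of modulus at least one, such that $(H\xi)_i\ne0$;
\item[(b)] $HG=0$, and all entries of $HM^jG$ are irrational for every
$j\ge1$.
\end{enumerate}
Then items 1)--3) of Theorem~\ref{thm:siso} are equivalent, and item 4)
implies them. When they hold, averaging is again unnecessary if $F$ has
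no eigenvalue of modulus one. In the tracking architecture, (b) and
item 4) hold for Lebesgue-almost every $(A,B,C,K_x,L)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:mimo}.
\end{proof}

\section{Privacy after the Transient}\label{sec:priv}
For a Schur stable plant, \cite{LKC} proves $(0,\delta)$ differential
privacy of the whole record with $\delta$ of order $\zeta/d$, where
$\zeta$ bounds $|x_0-x_0'|_1$. Whether this leak dies out with the
transient is a separate matter, as Example~\ref{ex:two} shows. It does
under the following conditions.

\begin{thm}\label{thm:priv}
Let $F$ be Schur stable. Suppose that $p=1$ or that condition (b) holds.
There are $c>0$ and $\rho\in(0,1)$, depending only on $(F,G,H)$, such
that
\begin{equation}\label{eq:contr}
\cW(s(k),s'(k))\le c\rho^k|s(0)-s'(0)|
\end{equation}
for every reference and all deterministic initial states. If
$|x_0-x_0'|_1\le\zeta$ and $\hat x(0)=\hat x'(0)$, then
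\begin{equation}\label{eq:dp}
\big|\bP\big((v(j))_{j\ge k}\in\mathcal S\big)
-\bP\big((v'(j))_{j\ge k}\in\mathcal S\big)\big|
\le c\rho^k\frac\zeta d
\end{equation}
for every $k$ and every measurable set $\mathcal S$ of sequences.
\end{thm}
\begin{proof}
See Appendix~\ref{app:priv}.
\end{proof}

\begin{rem}
No small-gain condition and no lower bound on $d$ are needed. The
eavesdropper in \eqref{eq:dp} observes the sensor link of the closed
loop. The bound does not cover exact observation of $u$, whose real
values may encode earlier symbols.
\end{rem}

\section{Exact Control Performance}\label{sec:cost}

\subsection{The Dual Chain}
Let $\kappa(\eta):=\prod_{i=1}^p\big(\sin(\pi\eta_i)/(\pi\eta_i)\big)^2$,
extended by continuity. Given $\theta_k\in\bR^n$, draw $m_k\in\bZ^p$ with
probability $\kappa(G^\top\theta_k+m_k)$, and set
\begin{equation}\label{eq:dual}
\begin{aligned}
\eta_k&:=G^\top\theta_k+m_k,\\
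\theta_{k+1}&:=M^\top\theta_k+H^\top m_k=F^\top\theta_k+H^\top\eta_k.
\end{aligned}
\end{equation}
The probabilities sum to one by Lemma~\ref{lem:dual}. We call
\eqref{eq:dual} the \emph{dual chain}, and write $\bP_\theta$ and
$\bE_\theta$ when $\theta_0=\theta$. Let $\cD$ be the event that $m_k=0$
for all large $k$. On $\cD$ we have $\theta_k\to0$, and we put
$\Sigma:=\sum_km_k$.

\subsection{The Tracking Cost}
For a weight $Q\succeq0$, define
\[
J_K:=\frac1K\sum_{k<K}\bE\big[e_y^\top(k)Qe_y(k)\big].
\]
Let $g_i$ and $h_i$ be the $i$th columns of $G$ and $H^\top$, and put
\[
\gamma_i:=\sum_{j\ge0}\big|Q^{1/2}[\,H_p\ \ 0\,]M^jg_i\big|^2,\qquad
J_{\rm w}:=\frac{d^2}6\sum_{i=1}^p\gamma_i.
\]
The white-noise model, in which the quantizer input is uniform modulo
$d$, predicts the cost $J_{\rm w}$. For $r\in\bR^p$, set
\begin{align*}
\sigma_i^2(r)&:=\sum_{l\ge1}
\frac{1-\bE_{lh_i}\big[1_\cD\cos2\pi(lr_i+r^\top\Sigma)\big]}{\pi^2l^2},\\
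J(r)&:=d^2\sum_{i=1}^p\gamma_i\sigma_i^2(r).
\end{align*}

\begin{thm}\label{thm:cost}
Suppose that $p=1$, or that (a) or (b) holds. Assume that there is no
lattice mode and that the initial law is diffuse.
\begin{enumerate}
\item For a constant reference $r$, we have $J_K\to J(r)$. If $F$ has no
eigenvalue of modulus one, then also
$\bE[e_y^\top(k)Qe_y(k)]\to J(r)$.
\item For the zero reference,
\begin{equation}\label{eq:sixth}
\sigma_i^2(0)=\sum_{l\ge1}\frac{\bP_{lh_i}(\cD^c)}{\pi^2l^2}\le\frac16,
\end{equation}
and hence $J(0)\le J_{\rm w}$. All $\sigma_i^2(0)$ vanish if $F$ is Schur
stable. At least one is positive if $F$ has an eigenvalue of modulus
greater than one.
\item For every reference, constant or not,
\[
J(0)\le\liminf_{K\to\infty}J_K\le\limsup_{K\to\infty}J_K
\le2J_{\rm w}-J(0).
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

Thus, for the zero reference, the true rounding variance is the
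white-noise variance multiplied by a survival probability of the dual
chain. Example~\ref{ex:sharp} shows that $1/6$ cannot be lowered.

\begin{rem}\label{rem:diffuse}
For $r=0$, the state $s=0$ is absorbing and produces no rounding error.
If $F$ has an eigenvalue outside the closed unit disc, item 2) shows that
diffuse initial laws behave differently. Forgetting therefore cannot be
extended to all initial laws.
\end{rem}

\section{Examples}\label{sec:ex}

\begin{ex}
The scalar plant that motivates stochastic quantization in \cite{LKC} has
$A=-1$. Since $z+1$ is cyclotomic, the loop does not forget, whichever
stabilizing gains are used.

The car in \cite{LKC}, with the static quantizer, consists of two
single-output loops, each with a pole at $1$. For one axis, with sampling
time $\tau=0.1$, a lattice mode is a multiple of
\[
\begin{bmatrix}1&\tau&\tau K_x(I-A_c)^{-1}\end{bmatrix}^\top .
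\]
Fix the other initial data. By \eqref{eq:cons}, the state of the loop at
any time determines the initial position modulo
$d\tau|K_x(I-A_c)^{-1}L|$. This is about $0.187$ for the gains and the
step $d=4$ used there.
\end{ex}

\begin{ex}\label{ex:sharp}
Let $A=a\ge2$ be an integer, $B=C=H_p=Q=1$, and $K_x=L=-a$. The
eigenvalues of $F$ are $\pm a$, so the loop forgets. Since $F,G,H$ are
integer matrices, the dual chain started at $lh_1$ has $\eta_k=0$ for all
$k$. Then $\theta_k=l(F^\top)^kh_1$ does not tend to zero, so
$\bP_{lh_1}(\cD)=0$ and equality holds in \eqref{eq:sixth}. By item 3) of
Theorem~\ref{thm:cost}, $J_K\to a^4d^2/6$ for every reference and every
diffuse initial law.
\end{ex}

\section{Conclusions}\label{sec:con}
For diffuse initial laws, a cyclotomic factor of the open loop is the
only obstruction to forgetting in a stochastically quantized
single-output loop. The dual chain behind this result also gives the
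steady-state cost and, for stable open loops, privacy after the
transient. Three points remain open. We have no algebraic criterion for
multi-output loops outside Theorem~\ref{thm:mimo}. We do not know whether
averaging can always be dropped when $F$ has eigenvalues of modulus one.
Finally, the proof gives no explicit value for the rate $\rho$ in
Theorem~\ref{thm:priv}.

\appendices

\section{Properties of the Dual Chain}\label{app:dual}

\begin{lem}\label{lem:dual}
For all $y,\xi\in\bR^p$,
\begin{equation}\label{eq:poisson}
\bE\,\e(\xi^\top\cQ(y))=\sum_{m\in\bZ^p}\kappa(\xi+m)\,\e((\xi+m)^\top y).
\end{equation}
If $s(0)$ has law $\nu$ and
$\chi_k:=\e\big(\sum_{j<k}m_j^\top r(k-1-j)\big)$, then
\begin{equation}\label{eq:duality}
\bE\,\e(\theta^\top s(k))=\bE_\theta\big[\chi_k\,\hat\nu(\theta_k)\big].
\end{equation}
\end{lem}
\begin{proof}
Both sides of \eqref{eq:poisson} factor over the components, so let
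$p=1$. The function
\[
y\mapsto\bE\,\e(\xi(\cQ(y)-y))=\sum_{l\in\bZ}(1-|l-y|)_+\,\e(\xi(l-y))
\]
is continuous and $1$-periodic. Its $m$th Fourier coefficient is
$\int(1-|t|)_+\e((\xi+m)t)\,dt=\kappa(\xi+m)$, and these are summable.
This proves \eqref{eq:poisson}. Taking $\xi=G^\top\theta$ gives
\begin{multline*}
\bE\big[\e(\theta^\top s(k+1))\mid s(k)\big]
=\sum_m\kappa(G^\top\theta+m)\\
\times\e\big((M^\top\theta+H^\top m)^\top s(k)+m^\top r(k)\big),
\end{multline*}
and \eqref{eq:duality} follows by induction.
\end{proof}

Let $\cF_k$ be the history of the dual chain before $m_k$ is drawn. Given
$\cF_k$, the components of $m_k$ are independent. Call component $i$
\emph{free} at time $k$ if $(G^\top\theta_k)_i\notin\bZ$. In that case,
every integer value of $m_{k,i}$ has positive conditional probability,
and $\eta_{k,i}\ne0$. Otherwise $\eta_{k,i}=0$. We use three elementary
facts.
\begin{enumerate}
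\item[(F1)] $\bE[\,|\eta_k|^{1/2}\mid\cF_k]\le c$, because each factor of
$\kappa$ decays quadratically.
\item[(F2)] A prescribed future $(m_k)_{k\ge0}$ with finitely many nonzero
terms has positive probability if no resulting $\eta_{k,i}$ is a nonzero
integer. Indeed, its probability is $\prod_k\kappa(\eta_k)$, and
$\eta_k\to0$ exponentially.
\item[(F3)] If $(m_k)$ is stationary and ergodic and $\bP(\cD)>0$, then
$m\equiv0$ almost surely, by the ergodic theorem.
\end{enumerate}

We also use the following consequence of the Arzel\`a--Ascoli and
Stone--Weierstrass theorems. For each ball in $\bR^n$ and each
$\epsilon>0$, there are a finite set $\Theta$ and a constant $c$ such that
all random vectors $Z,Z'$ in that ball satisfy
\begin{equation}\label{eq:smooth}
\cW(Z,Z')\le\epsilon+c\sum_{\theta\in\Theta}
\big|\bE\,\e(\theta^\top Z)-\bE\,\e(\theta^\top Z')\big|.
\end{equation}

A loop has \emph{property (U)} if the point mass at $0$ is the only
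invariant probability law of its dual chain.

\begin{lem}\label{lem:conv}
Assume (U). For every $\theta$ and every diffuse $\nu$,
\[
\Gamma_k(\theta):=\bE_\theta|\hat\nu(\theta_k)-1_\cD|\to0
\quad\text{on average},
\]
and the loop forgets under every reference. Neither statement needs
averaging if $F$ has no eigenvalue of modulus one. If $F$ is Schur
stable, then $\bP_\theta(\cD)=1$ for all $\theta$.
\end{lem}
\begin{proof}
(Step 1) The transition operator $\mathcal T$ of the dual chain preserves
bounded continuous functions. Let $\mu_K$ be the average of the laws of
$\theta_0,\dots,\theta_{K-1}$, and let $\mu$ be a vague limit of a
subsequence. For continuous $f\ge0$ of compact support, we have along
this subsequence
\[
\mu(\mathcal Tf)\le\liminf\mu_K(\mathcal Tf)=\mu(f).
\]
So $\mu\mathcal T\le\mu$. The two masses are finite and equal, and hence
$\mu$ is invariant. By (U), it is concentrated at $0$.

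For every $\theta'$,
\[
\bP_{\theta'}(\cD)\ge\prod_{j\ge0}\kappa(G^\top(M^\top)^j\theta')
\ge1-c|\theta'|^2 .
\]
By the Markov property, $\bP_\theta(|\theta_k|\le b,\cD^c)$ is therefore
at most $\bE_\theta f(\theta_k)$, for a continuous $f$ of compact support
with $f(0)=0$. It tends to zero on average for each $b$.

Write $\theta^s:=\Pi_s^\top\theta$ and $\theta^u:=\Pi_u^\top\theta$. By
\eqref{eq:dual} and (F1), $\bE_\theta|\theta_k^s|^{1/2}$ is bounded in
$k$. Consequently, for each $b$,
\begin{equation}\label{eq:escape}
\bP_\theta(|\theta_k^u|\le b,\ \cD^c)\to0\quad\text{on average}.
\end{equation}
For Schur stable $F$, this says that $\bP_\theta(\cD^c)=0$.

(Step 2) Suppose that $\Pi_u\neq0$ and that no eigenvalue has modulus
one. Let $F_u$ be the restriction of $F^\top$ to the range of
$\Pi_u^\top$. Then
\[
\theta_k^u=F_u^k\Big(\theta_0^u+\sum_{j<k}F_u^{-j-1}\Pi_u^\top H^\top\eta_j\Big).
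\]
By (F1), $\sum_{j\ge0}|F_u^{-j-1}\Pi_u^\top H^\top\eta_j|$ has a moment of
order $1/2$ bounded independently of $\theta_0$. So from any state with
$|\theta^u|>b$, we have $|\theta_k^u|\to\infty$ with probability at least
$1-cb^{-1/2}$. By \eqref{eq:escape}, such a state is reached almost surely
on $\cD^c$. The strong Markov property and $b\to\infty$ show that
$|\theta_k^u|\to\infty$ almost surely on $\cD^c$. Thus \eqref{eq:escape}
holds without averaging.

(Step 3) On $\cD$, we have $\hat\nu(\theta_k)\to1$. If $\Pi_u\ne0$,
conditioning on $\Pi_ss(0)$ and the Riemann--Lebesgue lemma show that
$\hat\nu(\theta)\to0$ as $|\theta^u|\to\infty$, uniformly in $\theta^s$.
With \eqref{eq:escape}, this proves the claims about $\Gamma_k$. By
\eqref{eq:duality},
\begin{equation}\label{eq:limit}
\big|\bE\,\e(\theta^\top s(k))-\bE_\theta[\chi_k1_\cD]\big|\le\Gamma_k(\theta),
\end{equation}
and $\bE_\theta[\chi_k1_\cD]$ does not depend on $\nu$. The vectors
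$s(k)-M^ks(0)$ lie in a fixed ball, and $\bE|M^ks(0)|\to0$. Forgetting now
follows from \eqref{eq:smooth}.
\end{proof}

The remaining lemmas of this appendix restrict the invariant laws.

\begin{lem}\label{lem:pred}
Let $\omega_k\in\bC^p$, $k\ge0$, decay exponentially. If
$\sum_{k\ge0}\omega_k^\top\eta_k$ is $\cF_0$-measurable, then
$\eta_{k,i}=0$ almost surely whenever $\omega_{k,i}\ne0$.
\end{lem}
\begin{proof}
There is an $\cF_k$-measurable $Z$ with
$Z+\omega_k^\top\eta_k=-\sum_{j>k}\omega_j^\top\eta_j$. The left side is
$\cF_{k+1}$-measurable. Take the conditional expectation of
$|\cdot|^{1/2}$ given $\cF_{k+1}$. By (F1), we obtain
$|Z+\omega_k^\top\eta_k|\le c$ almost surely. If component $i$ is free at
time $k$ and $\omega_{k,i}\ne0$, this quantity is unbounded given $\cF_k$.
Hence that component is almost surely not free.
\end{proof}

\begin{lem}\label{lem:unst}
Consider a stationary dual chain indexed by $\bZ$.
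\begin{enumerate}
\item[(i)] If $F\xi=\lambda\xi$ with $|\lambda|\ge1$ and $(H\xi)_i\ne0$,
then $\eta_{0,i}=0$ almost surely.
\item[(ii)] If $\eta_0=0$ almost surely, then $\theta_0$ is almost surely
zero or a lattice mode.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Put $\beta:=H\xi$ and $\psi_k:=\xi^\top\theta_k$, so that
$\psi_{k+1}=\lambda\psi_k+\beta^\top\eta_k$. If $|\lambda|>1$, then
$\lambda^{-k}\psi_k\to0$ in probability. Hence
$\sum_{k\ge0}\lambda^{-k-1}\beta^\top\eta_k=-\psi_0$, and
Lemma~\ref{lem:pred} applies.

Let $|\lambda|=1$ and $\alpha_j:=\pi(G^\top\theta_0)_j$. For
$t\in[-1,1]^p$, identity \eqref{eq:poisson} with $y=t$ gives
\[
\bE[\e(t^\top\eta_0)\mid\cF_0]
=\prod_j\big(1-2|t_j|\sin^2\alpha_j+\mathrm it_j\sin2\alpha_j\big).
\]
For $z\in\bC$, let $\varphi(z):=\bE\,\e(\re(z\psi_0))$. Use stationarity,
the last display with $t=\re(z\beta)$, and dominated convergence. As
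$z\to0$,
\[
\re\big(\varphi(z)-\varphi(\lambda z)\big)
=-2\sum_j|\re(z\beta_j)|\,\bE\sin^2\alpha_j+o(|z|).
\]
The left side has mean zero on every circle centered at $0$. Therefore
$\sum_j|\beta_j|\,\bE\sin^2\alpha_j=0$, and component $i$ is almost surely
not free.

(ii) Now $\theta_{k+1}=F^\top\theta_k$ and $m_k=-G^\top\theta_k$. By the
Cayley--Hamilton theorem, the block $(m_k,\dots,m_{k+n-1})$ evolves under
a fixed map. It is stationary and countably valued, so by recurrence
$(m_k)$ is almost surely periodic. Since $M$ is Schur stable, stationarity
gives
\begin{equation}\label{eq:past}
\theta_k=\sum_{j\ge1}(M^\top)^{j-1}H^\top m_{k-j}.
\end{equation}
Thus $(\theta_k)$ is periodic too, and $G^\top\theta_k\in\bZ^p$.
\end{proof}

\begin{lem}\label{lem:mode}
A loop with a lattice mode forgets under no reference, and
$\det(zI-F)$ then has a cyclotomic factor. If $p=1$, a cyclotomic factor
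conversely yields a lattice mode.
\end{lem}
\begin{proof}
Let $\theta$ be a lattice mode. By \eqref{eq:cons},
$|\bE\,\e(\theta^\top s(k))|=|\hat\nu((F^\top)^k\theta)|$, and
$(F^\top)^k\theta$ ranges over finitely many nonzero vectors. For two
isotropic Gaussian initial laws with different variances,
$\cW(s(k),s'(k))$ is therefore bounded away from zero.

Next, suppose that $\theta^\top F^k$ is periodic and that
$\theta^\top F^kG=0$ for all $k$. Then
$\theta^\top F^k=\theta^\top M^k\to0$, so $\theta=0$. Hence, for a lattice
mode, some component of $\theta^\top F^kG$ is a nonzero periodic integer
sequence. The roots of unity in its discrete Fourier expansion form a
nonempty set closed under algebraic conjugation. All of them are
eigenvalues of $F$, which gives a cyclotomic factor.

Finally, let $p=1$, and let $\Phi$ be a cyclotomic factor of degree $D$.
The real kernel of $\Phi(F^\top)$ has dimension at least $D$, and its
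elements have periodic orbits. By the preceding paragraph, the map
$\theta\mapsto(\theta^\top F^kG)_{0\le k<D}$ is injective on this kernel.
It is thus onto $\bR^D$. Choose $\theta$ with image $(1,0,\dots,0)$. As
$\Phi$ is monic with integer coefficients, every $\theta^\top F^kG$ is an
integer.
\end{proof}

\section{Proof of Theorem~\ref{thm:siso}}\label{app:siso}
Lemma~\ref{lem:unst} will handle the case where $F$ is not Schur stable.
The stable case takes three more lemmas, which we state for scalar
sequences.

Let $\mathcal R$ be the set of real rational functions
$S(z)=\sum_{j\ge0}S_jz^j$ with $S_0=1$ and with no zero or pole in
$|z|\le1$. Write $P:=1/S=\sum_jP_jz^j$. Both coefficient sequences decay
exponentially. An \emph{$S$-process} is an integer-valued process
$(m_k)_{k\in\bZ}$ with $\sup_k\bE|m_k|^{1/2}<\infty$ and
\[
\bP(m_k=l\mid\cF_k)=\kappa\Big(l+\sum_{j\ge1}S_jm_{k-j}\Big),
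\]
where $\cF_k$ is generated by $(m_j)_{j<k}$. We set
$\eta_k:=\sum_{j\ge0}S_jm_{k-j}$, so that $m_k=\sum_{j\ge0}P_j\eta_{k-j}$.
Time $k$ is free if $\sum_{j\ge1}S_jm_{k-j}\notin\bZ$. Facts (F1)--(F3)
and Lemma~\ref{lem:pred} hold for $S$-processes with the same proofs.

Suppose that $p=1$ and that $F$ is Schur stable. Then
\begin{equation}\label{eq:S}
S(z):=1+\sum_{j\ge1}HM^{j-1}Gz^j=\frac{\det(I-zF)}{\det(I-zM)}
\end{equation}
belongs to $\mathcal R$. A stationary dual chain satisfies
$\theta_k=\sum_{j\ge1}(F^\top)^{j-1}H^\top\eta_{k-j}$. By (F1), $\theta_k$
and $m_k$ have moments of order $1/2$, and so \eqref{eq:past} holds. Thus
$(m_k)$ is a stationary $S$-process, and (U) follows if all such processes
vanish.

\begin{lem}\label{lem:lanes}
For an $S$-process with $S\in\mathcal R$, suppose that
$\cI:=\{k:\bP(\eta_k\ne0)>0\}$ is nonempty and periodic, with least period
$t$. Then $S$ is a power series in $z^t$.
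\end{lem}
\begin{proof}
Let $k\in\cI$. There are two sample paths that agree before time $k$,
have $m_k=1$ and $m_k=0$ respectively, and both satisfy $\eta_j=0$ for
$j\notin\cI$. Their difference gives a formal series
$R_k\in1+z\bZ[[z]]$ such that all exponents occurring in $SR_k$ lie in
$\cI-k$.

We construct $R\in1+z\bZ[[z]]$, with no term whose exponent is a positive
multiple of $t$, such that $SR$ is a series in $z^t$. Start from $R=1$.
Suppose that at some stage
\[
SR=a(z^t)+\gamma z^i+O(z^{i+1}),\qquad a(0)=1,\quad t\nmid i .
\]
Since $i$ is not a period of $\cI$, there is $k\in\cI$ with
$k+i\notin\cI$. We have
\[
\frac{SR_k}{a(z^t)}=\frac{R_k}{R}\big(1+\gamma z^i+O(z^{i+1})\big).
\]
The exponents on the left lie in $\cI-k$, so the coefficient of $z^i$ is
zero. As $R_k/R\in1+z\bZ[[z]]$, it follows that $\gamma\in\bZ$. Replacing
$R$ by $R-\gamma z^i$ removes the term $\gamma z^i$. In the limit, we get
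$SR=a(z^t)$ for a formal series $a$.

Let $P^{(t)}$ be the part of $P$ with exponents divisible by $t$. The
corresponding part of $R$ is $1$, and $P=R/a(z^t)$. Hence
$P^{(t)}=1/a(z^t)$ and $1/R=SP^{(t)}$. The coefficients of $1/R$ are
integers, and those of $SP^{(t)}$ are absolutely summable. So $1/R$ is a
polynomial $q$. The condition on the exponents of $R$ now reads
\[
\frac1t\sum_{j=0}^{t-1}\frac1{q(\e(j/t)z)}=1 .
\]
This is an identity of rational functions. Letting $z\to\infty$ shows that
$q$ is constant. Thus $R=1$ and $S=a(z^t)$.
\end{proof}

\begin{lem}\label{lem:nonpoly}
If $S\in\mathcal R$ is not a polynomial, every stationary $S$-process is
almost surely zero.
\end{lem}
\begin{proof}
If $S(z)=\tilde S(z^t)$, then $(m_{tk})_k$ is a stationary
$\tilde S$-process. So we may assume that $S$ is not a series in $z^t$ for
any $t>1$. Shift-invariant events belong to every $\cF_k$ up to null sets,
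so almost every ergodic component is again an $S$-process. We may thus
assume ergodicity. Suppose, for a contradiction, that
$\bP(\eta_0\ne0)>0$.

(Step 1) We show that $\bP(\eta_0=0)>0$. Assume otherwise. For $k\ge0$,
let $\eta_k^0:=\sum_{j>k}S_jm_{k-j}$ be the value of $\eta_k$ along the
future $m_0=m_1=\dots=0$. If $k$ is the first index with
$\eta_k^0\in\bZ$, then $m_0=\dots=m_{k-1}=0$ has positive conditional
probability and forces $\eta_k=0$. Hence, almost surely, no $\eta_k^0$ is
an integer. Now (F2) and (F3) give $m\equiv0$, a contradiction.

(Step 2) We find a linear functional of the past with countably many
values. Since $S$ is not a polynomial, $S_j=g^\top N^{j-1}h$ for all large
$j$, where $N$ is real, invertible and Schur stable, $(N,h)$ is
controllable, and $g\ne0$. Put
$\vartheta_k:=\sum_{j\ge1}N^{j-1}hm_{k-j}$, so that
\[
\vartheta_{k+1}=N\vartheta_k+hm_k .
\]
The variable $\eta_0-g^\top\vartheta_0$ is countably valued. By Step 1,
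the law of $\vartheta_0$ therefore charges an affine hyperplane.

Let $\mathcal A$ be the family of charged affine subspaces of least
dimension. Distinct members meet in a null set, so $\mathcal A$ is
countable. If $E\in\mathcal A$ and $\bP(\vartheta_0\in E,m_0=l)>0$, then
$NE+hl\in\mathcal A$. By ergodicity, each $\vartheta_k$ almost surely lies
in exactly one member of $\mathcal A$. Its direction $V_k$ satisfies
$V_{k+1}=NV_k$.

Choose $V$ with $\bP(V_0=V)>0$. By recurrence, $N^TV=V$ for some integer
$T\ge1$. The event $\{V_0=V\}$ agrees almost surely with $\{V_{jT}=V\}$
for every $j\in\bZ$, so it belongs to every $\cF_k$. From now on we
condition on it. The result is an $S$-process that is stationary under the
shift by $T$. Its set $\cI$ is periodic, and it is nonempty by ergodicity
of the original process. Lemma~\ref{lem:lanes} gives $\cI=\bZ$: every time
is free with positive probability.

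As $V$ is a proper subspace, there is a nonzero complex row vector $f$
that annihilates $V$ and satisfies $fN^T=\Lambda f$, with $0<|\Lambda|<1$.
The variables $Y_j:=f\vartheta_{jT}$ have a common law on a countable set.
With $\omega_k:=fN^{-k-1}h$, we have
\begin{equation}\label{eq:Y}
Y_0+\sum_{0\le k<jT}\omega_km_k=\Lambda^{-j}Y_j .
\end{equation}
Here $\omega_{k+T}=\omega_k/\Lambda$, and by controllability the
$\omega_k$ are not all zero.

(Step 3) Suppose that $\Lambda$ is not an algebraic integer. Then $\bC$
has a non-archimedean absolute value with $|\Lambda|_*>1$. To obtain it,
extend a suitable finite place of $\mathbb Q(\Lambda)$ if $\Lambda$ is
algebraic, and the degree valuation if $\Lambda$ is transcendental.
Integers have $|\cdot|_*\le1$, and $|\omega_k|_*\to0$.

Let $k\ge0$ be the last index at which $|\omega_k|_*$ is maximal. All
variables in \eqref{eq:Y} are countably valued, and
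$|\Lambda^{-j}Y_j|_*\to0$ in probability. The ultrametric inequality gives
\[
\Big|Y_0+\sum_{i=0}^k\omega_im_i\Big|_*<|\omega_k|_*
\quad\text{almost surely}.
\]
Since time $k$ is free with positive probability, this holds for one and
the same past with both $m_k=0$ and $m_k=1$. Subtracting yields
$|\omega_k|_*<|\omega_k|_*$, which is absurd.

(Step 4) Suppose that $\Lambda$ is an algebraic integer. Its norm is a
nonzero integer and $|\Lambda|<1$, so some conjugate has modulus greater
than one. Take a field automorphism $\iota$ of $\bC$ with
$|\iota(\Lambda)|>1$. Apply it to \eqref{eq:Y} and let $j\to\infty$. Since
$\iota(\Lambda)^{-j}\iota(Y_j)\to0$ in probability,
\[
\sum_{k\ge0}\iota(\omega_k)m_k=-\iota(Y_0),
\]
and $\iota(\omega_k)$ decays exponentially. Substitute
$m_k=\sum_iP_i\eta_{k-i}$; by (F1), the double series converges absolutely
almost surely. We find that $\sum_{k\ge0}\tilde\omega_k\eta_k$ is
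$\cF_0$-measurable, where
$\tilde\omega_k:=\sum_{i\ge0}P_i\,\iota(\omega_{k+i})$.

These coefficients decay exponentially. They are not all zero, because
$\iota(\omega_k)=\sum_{i\ge0}S_i\tilde\omega_{k+i}$. By
Lemma~\ref{lem:pred}, some $\eta_k$ vanishes almost surely. This
contradicts $\cI=\bZ$.
\end{proof}

\begin{lem}\label{lem:poly}
If $S\in\mathcal R$ is a polynomial, every stationary $S$-process is
almost surely zero.
\end{lem}
\begin{proof}
The case $S=1$ is immediate. Let $S$ have degree $D\ge1$, and assume
ergodicity as before. Consider the auxiliary recursion
\begin{equation}\label{eq:aux}
\tilde m_k=\cQ\Big(-\sum_{j=1}^DS_j\tilde m_{k-j}\Big).
\end{equation}
With state $(\tilde m_{k-1},\dots,\tilde m_{k-D})$, it is a loop
\eqref{eq:loop} with zero reference. Its open-loop matrix is a nilpotent
shift. Its closed-loop matrix $\tilde M$ satisfies
$\det(I-z\tilde M)=S(z)$ and is therefore Schur stable. The function
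\eqref{eq:S} of this loop is $1/S$, which is not a polynomial. By
Lemma~\ref{lem:nonpoly}, the auxiliary loop has property (U).

By Lemma~\ref{lem:conv} and \eqref{eq:limit}, its state tends to zero in
probability from every initial state. Start it at
$(m_{-1},\dots,m_{-D})$. The state is an integer vector, so some
realization reaches zero and stays there. This is a finitely supported
continuation of $(m_j)_{j<0}$. Rounding errors have modulus less than one,
so $|\sum_{j=0}^DS_j\tilde m_{k-j}|<1$ for all $k\ge0$. By (F2), the
$S$-process follows this continuation with positive conditional
probability. Now (F3) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:siso}]
Clearly 1) implies 2). By Lemma~\ref{lem:mode}, 2) implies 3), and 3) is
equivalent to 4). Assume 3). By Lemma~\ref{lem:conv}, item 1) and the last
assertion follow from (U).

If $F$ is Schur stable, (U) follows from Lemmas~\ref{lem:nonpoly}
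and~\ref{lem:poly}. Otherwise, take an eigenvector $\xi$ of $F$ with
eigenvalue $|\lambda|\ge1$. We have $H\xi\ne0$, because $H\xi=0$ would
give $M\xi=\lambda\xi$. The two parts of Lemma~\ref{lem:unst} then yield
(U).
\end{proof}

\section{Proof of Theorem~\ref{thm:mimo}}\label{app:mimo}
We show that every ergodic stationary dual chain has $\eta_0=0$ almost
surely. By Lemma~\ref{lem:unst}(ii), the absence of lattice modes then
gives (U), and Lemmas~\ref{lem:conv} and~\ref{lem:mode} give the stated
implications. Under (a), the claim is Lemma~\ref{lem:unst}(i).

Assume (b), and suppose that component $i$ is free at time $0$ with
positive probability. Fix such a $\theta_0$, and values $m_0,m_1$ that have
positive probability. Let $e_i$ be the $i$th unit vector. For $l\in\bZ$,
consider the future
\[
m_0+le_i,\quad m_1,\quad0,\quad0,\quad\dots
\]
Its first step has positive probability because component $i$ is free. So
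does its second, because $HG=0$ makes $\eta_1$ independent of $l$. For
$k\ge2$,
\[
\eta_k=\eta_k|_{l=0}+l\,(HM^{k-1}G)^\top e_i .
\]
By (b), each entry is an integer for at most one $l$. Also,
$|\eta_k|\le c\rho_0^k(1+|l|)$ for some $\rho_0<1$. Among the integers
$|l|\le b$, only $O(\log b)$ can therefore produce a nonzero integer
entry. Choose $b$ large and take any other $l$. By (F2) and (F3),
$m\equiv0$. Then $\theta_0=0$ by stationarity and the stability of $M$,
so no component is free. This is a contradiction.

In the tracking architecture, $HG=0$. For $j\ge1$, each entry of $HM^jG$
is a polynomial in $(A,B,C,K_x,L)$ that vanishes at $L=0$. It is not
constant. Indeed, let $\mathbf 1$ be the all-ones vector, and take $A=0$,
$BK_x=e_1e_1^\top/2$, $C=\mathbf 1e_1^\top$ and
$L=e_1\mathbf 1^\top/(2p)$. Every entry then equals $-j2^{-j}/(2p)$. A
nonconstant polynomial takes rational values only on a null set. Likewise,
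each of the countably many roots of unity is an eigenvalue of $F$ only on
a null set. \qed

\section{Proof of Theorem~\ref{thm:priv}}\label{app:priv}
(Step 1) A Schur stable $F$ has no lattice mode. The preceding proofs give
(U), so $\theta_k\to0$ almost surely by Lemma~\ref{lem:conv}. For $b>0$,
let $\epsilon_k$ be the supremum of $\cW(s(k),s'(k))$ over all references
and all initial states with $|s(0)-s'(0)|\le b$. After subtracting
$M^ks(0)$ from both, the two states lie in a fixed ball, so $\epsilon_k$
is bounded. By \eqref{eq:duality}, their characteristic functions at
$\theta$ differ by at most $\bE_\theta\min\{2,2\pi b|\theta_k|\}$. This
tends to zero, and \eqref{eq:smooth} gives $\epsilon_k\to0$.

(Step 2) Let $h:=s(0)-s'(0)$ with $|h|\le1$, and run both loops with the
same variables $\upsilon$. Until the quantizer outputs first differ, we
have $s(j)-s'(j)=F^jh$. The first difference occurs at time $j$ with
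probability at most $|HF^jh|_1$. In that case $|s(j+1)-s'(j+1)|\le b$,
for a constant $b$ depending only on $(F,G,H)$. With this $b$ in Step 1,
the Markov property gives
\[
\cW(s(k),s'(k))\le|F^kh|+\sum_{j<k}|HF^jh|_1\,\epsilon_{k-1-j}.
\]
Let $\Delta_k$ be the supremum of $\cW(s(k),s'(k))/|s(0)-s'(0)|$ over all
references and distinct initial states. By subdividing segments, it
suffices to take $|h|\le1$ in this supremum. Hence $\Delta_k$ is finite
and tends to zero.

The number $\Delta_k$ is the largest factor by which a $k$-step transition
operator multiplies Lipschitz constants. Since shifts of references are
references, $\Delta_{k+l}\le\Delta_k\Delta_l$. This proves
\eqref{eq:contr}.

(Step 3) Let $f(s)$ be the probability that $(v(j))_{j\ge k}\in\mathcal S$
given $s(k)=s$. The coupling of Step 2 shows that
\[
|f(s)-f(s')|\le\sum_{j\ge0}|HF^j(s-s')|_1 ,
\]
which is the closed-loop form of the sensitivity bound in \cite{LKC}. So
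$f$ has a Lipschitz constant depending only on $F$ and $H$. Apply
\eqref{eq:contr} with $|s(0)-s'(0)|\le\zeta/d$ to obtain \eqref{eq:dp}.
\qed

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}
Given the past, the components of $w(k)$ are independent with mean zero.
Thus the $w_i(k)$ are uncorrelated with each other and with $s(0)$. Let
$\gamma_{i,j}$ be the $j$th term of the series defining $\gamma_i$. By
\eqref{eq:loop},
\begin{equation}\label{eq:var}
\bE[e_y^\top(k)Qe_y(k)]
=d^2\sum_{i=1}^p\sum_{j<k}\gamma_{i,j}\,\bE\,w_i(k-1-j)^2+o(1).
\end{equation}
If a scalar $y$ has fractional part $t$, the variance of $\cQ(y)$ is
\[
t(1-t)=\sum_{l\ge1}\frac{1-\cos2\pi ly}{\pi^2l^2}.
\]
Property (U) holds by Appendices~\ref{app:siso} and~\ref{app:mimo}. Take
$y=h_i^\top s(k)+r_i(k)$ and use \eqref{eq:limit}. We get
\begin{equation}\label{eq:w}
\bE\,w_i(k)^2=\sum_{l\ge1}
\frac{1-\re\big(\e(lr_i(k))\,\bE_{lh_i}[\chi_k1_\cD]\big)}{\pi^2l^2}
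+\epsilon_{i,k},
\end{equation}
where $|\epsilon_{i,k}|\le\sum_l\Gamma_k(lh_i)/(\pi^2l^2)$. Since
$\Gamma_k\le2$, Lemma~\ref{lem:conv} shows that $\epsilon_{i,k}\to0$ on
average. No averaging is needed if $F$ has no eigenvalue of modulus one.

For constant $r$, we have $\chi_k\to\e(r^\top\Sigma)$ on $\cD$. The series
in \eqref{eq:w} then tends to $\sigma_i^2(r)$, and \eqref{eq:var} gives
item 1). For any reference, the series differs from $1/6$ by at most
\[
\sum_{l\ge1}\frac{\bP_{lh_i}(\cD)}{\pi^2l^2}=\frac16-\sigma_i^2(0),
\]
which gives item 3).

Formula \eqref{eq:sixth} is the definition of $\sigma_i^2(r)$ at $r=0$.
For Schur stable $F$, it vanishes by Lemma~\ref{lem:conv}. Finally, let
$\xi$ be an eigenvector of $F$ with eigenvalue $|\lambda|>1$. Then
$\beta:=H\xi\ne0$; choose $i$ with $\beta_i\ne0$. For the dual chain
started at $lh_i$, the event $\cD$ implies
\[
l\beta_i=-\sum_{k\ge0}\lambda^{-k-1}\beta^\top\eta_k .
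\]
By (F1) and Markov's inequality, $\bP_{lh_i}(\cD)\le cl^{-1/2}$. This is
less than one for large $l$, so $\sigma_i^2(0)>0$. \qed

\end{document}
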